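# The coupling order of a weighted coupled cell network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle component prescribes the response of a cell to every weighted in-neighborhood. Its degrees of freedom are known explicitly when it has finite coupling order. We determine how much coupling order a given network needs. On any finite network with real weights, every smooth oracle component coincides exactly with a smooth one of finite order. If the weights are positive and the input weights of the cells have $N$ distinct subset sums, then order $N-1$ is enough, with $C^1$ basis components. On regular networks no lower order is enough, even for pointwise approximation. The threshold is also dynamical. For almost all weights, a phase oscillator driven by $n$ others supports a Morse–Smale system that is not topologically equivalent to any admissible system of order below $2^n-1$, while that order realizes every structurally stable system. We also characterize the networks on which all smooth admissible functions are smooth functions of finitely many weighted sums.

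**Key words.** Coupled cell networks, Coupling order, Subset sums, Topological equivalence, Trace identities

**AMS subject classifications.** 34A34, 37C15, 41A63, 05E05

## 1. Introduction

A *coupled cell network* (CCN) is a system of equations whose dependencies are prescribed by a graph. In the groupoid formalism [16, 6], the functions that respect this graph are called *admissible*. Sequeira, Aguiar and Hespanha [14] extended the formalism to weighted edges by means of *oracle components*. An oracle component is a single law that gives the response of a cell to every possible in-neighborhood. Admissible functions arise by evaluating such laws on a network.

The same authors [15] graded these laws by their *coupling order*. Order one is the additive coupling found in the Kuramoto model. They proved that the laws of finite order are parametrized by independent basis components. Many natural laws, such as $\exp(\sum_a w_ax_a)$, have infinite order, and [15] reaches them only as pointwise limits. That work also raises the possibility that additive coupling is degenerate, since it may miss behavior that the network can support.

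Both issues lead to one question. *On a given network, what is the lowest coupling order at which nothing is lost?*

When all weights are equal, the answer is the in-degree. One might expect this in general, because a cell with $n$ inputs never evaluates a coupling component of order above $n$. However, the higher components cannot be discarded, because edge merging ties each of them to the next. For incommensurable weights it is not evident that any finite order will do.

We show that the answer is governed by the subset sums of the input weights.

- On every finite network with real weights, each smooth admissible function is produced *exactly* by a smooth law of finite order (Theorem 3.1). The basis decomposition of [15] therefore describes all of them, with no limit.
- On a regular network with positive weights, the lowest sufficient order is $N-1$, where $N$ counts the distinct subset sums (Theorem 4.1). For $n$ generic weights this is $2^n-1$. The basis components are of class $C^1$, and at this order they cannot always be $C^\infty$.
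- On a star of $n+1$ identical phase oscillators with generic weights, $2^n-1$ is also the exact threshold for structurally stable dynamics up to arbitrary topological equivalence (Theorem 5.1).

Coupling order differs from the number of distinct variables that act jointly, since a term of order $k$ may use the same input several times. Rommens et al. [12] show that this number of variables is the same in all representations that keep the node variables. Kuehn and Murphy [8] prove irreducibility to pairwise form under node-respecting coordinate changes. Changes that mix the nodes can create higher-order terms [10]. Theorem 5.1 allows every homeomorphism of the phase space.

The closest algebraic work concerns the power sums $\sum_a w_at_a^r$. Berele [2] proved that every sufficiently long product of them is a combination of products with fewer factors. This was conjectured by Berele and Catoiu [3], whose further conjecture on the necessary length is left open in [2]. In our terms, Berele's theorem bounds the order of polynomial laws. Our Lemma 3.3 is a factorized counterpart of his identity, with the degree that his induction gives. The factorization lets us treat all smooth laws, through a Newton expansion modeled on Kergin interpolation [7]. The sharp bound uses a different, non-polynomial identity.

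In section 2 we recall the formalism. In section 3 we reduce every smooth law to finite order, and in section 4 to the minimal order. Section 5 treats topological equivalence. In section 6 we derive a weighted analogue of Schwarz's theorem [13] on smooth invariants.

## 2. CCNs with real weights

### 2.1. Admissibility

Each cell of a finite network $\mathcal G$ has a type $j$ and a state in a smooth manifold $\mathbb X_j$ of positive dimension. We write $\mathbb X$ for the disjoint union of the $\mathbb X_j$. Weights are real numbers, and parallel edges add. We fix a type $i$ and treat one type at a time.

An **oracle component** is a function $\hat f(x;\mathbf w,\mathbf x)$ of the state $x\in\mathbb X_i$ of a cell and of the weights $\mathbf w\in\mathbb R^n$ and states $\mathbf x\in\mathbb X^n$ of its inputs, for all $n\ge0$. It is unchanged when inputs are permuted, when two inputs in the same state are merged, and when an input of weight zero is deleted [15, Definition 2.2]. These rules say exactly that $\hat f$ depends on the inputs only through the signed measure

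$$\mu=\sum_{a=1}^n w_a\delta_{x_a}. \tag{2.1}$$

We therefore write $\hat f(x;\mu)$, and we often omit $x$. We call $\hat f$ continuous, $C^1$ or **smooth** ($C^\infty$) if it is so on each $\mathbb X_i\times\mathbb R^n\times\mathbb X^n$. Evaluating at each cell an oracle component of its type gives an **admissible function**. We use the same adjectives for it as for its oracle components.

It is enough to treat real-valued components. Vector outputs are handled coordinate by coordinate. For vector fields, we embed $\mathbb X_i$ in a Euclidean space and afterwards project orthogonally onto $T_x\mathbb X_i$.

### 2.2. Coupling order

For $\mu$ as in (2.1), we write $\mu\{y\}$ for its mass at $y$, and

$$\mu(\xi)=\sum_a w_a\xi(x_a),\qquad \langle\phi,\mu^k\rangle=\sum_{a_1,\dots,a_k}w_{a_1}\cdots w_{a_k}\,\phi(x_{a_1},\dots,x_{a_k}).$$

**Definition 2.1.** A continuous oracle component has **order at most $K$** if

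$$\hat g(x;\mu)=\sum_{k=0}^K\langle\phi_k(x;\cdot),\mu^k\rangle \tag{2.2}$$

for some continuous **kernels** $\phi_k$ on $\mathbb X_i\times\mathbb X^k$. □

This is the coupling order of [15], counted over all input types together. Indeed, by [15, section 4.3], a component of finite order is a sum of basis components that are additive in each weight. Under continuity they are linear in each weight. They thus have the form $k!\,w_1\cdots w_k\,\phi_k$ with $\phi_k$ symmetric, which gives (2.2).

### 2.3. Subset sums

Let $\mathcal W$ be the set of vectors of non-zero input weights of the cells of type $i$, taken up to permutation. We write $n=n(\mathbf w)$ for the length of $\mathbf w$. Let $\mathcal Z$ be the set of all measures (2.1) with $\mathbf w\in\mathcal W$ and $\mathbf x\in\mathbb X^n$.

Two oracle components **agree on $\mathcal G$** if they are equal on $\mathbb X_i\times\mathcal Z$. They then produce the same admissible function. The converse holds when there is a single type and there are no self-loops. Such a network is called **regular** if all its cells have the same total input weight, which we denote by $\rho$.

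For $S\subseteq\{1,\dots,n\}$, put $w_S=\sum_{a\in S}w_a$.

**Definition 2.2.** Let $\Sigma$ be the set of numbers $w_S$, and let $\mathcal D$ be the set of multisets $\{w_a:a\in S\}$. Here $\mathbf w$ ranges over $\mathcal W$, and $S$ over all subsets, including the empty one. We put $N=|\Sigma|$ if all weights in $\mathcal W$ are positive, and $N=|\mathcal D|$ otherwise. □

Note that $N\le\sum_{\mathbf w\in\mathcal W}2^{n(\mathbf w)}$.

## 3. Reduction to finite order

The simplest case already shows the mechanism.

**Example 3.1.** Suppose that every cell has one input, of weight $w$. Any oracle component then agrees on $\mathcal G$ with the additive one

$$\hat f(0)+\frac1w\sum_y\big(\hat f(w\delta_y)-\hat f(0)\big)\,\mu\{y\}.$$

This is a Newton expansion with nodes $0$ and $w\delta_{y_1}$, in which the second node depends on the first summation variable. It terminates because $\mu\{y_1\}\,(\mu-w\delta_{y_1})\{y_2\}=0$ for all $\mu\in\mathcal Z$. □

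In general, put

$$m=\sum_{\mathbf w\in\mathcal W}\ \sum_{r=0}^{n(\mathbf w)}\frac{n(\mathbf w)!}{r!}\ \le\ e\sum_{\mathbf w\in\mathcal W}n(\mathbf w)!.$$

**Theorem 3.1.** *Let $\mathcal G$ be any finite network with real weights. Every smooth oracle component agrees on $\mathcal G$ with one of order at most $m-1$ that has smooth kernels.* □

The proof uses two lemmas. The first is Hadamard's lemma in the weights. Put

$$D\hat f(\mu;y)=\frac{d}{dt}\Big|_{t=0}\hat f(\mu+t\delta_y).$$

This is a smooth oracle component that depends smoothly on $y$.

**Lemma 3.2.** *For finitely supported measures $\mu$ and $\nu$,*

$$\hat f(\mu)=\hat f(\nu)+\sum_{y\in\mathbb X}(\mu-\nu)\{y\}\int_0^1D\hat f\big(\nu+\theta(\mu-\nu);y\big)\,d\theta.\qquad\square$$

*Proof.* Regard $\hat f$ as a smooth function of the masses on the union of the two supports. By edge merging, its partial derivative with respect to the mass at $y$ is $D\hat f(\cdot\,;y)$. Now integrate along the segment from $\nu$ to $\mu$. ∎

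**Lemma 3.3.** *There are constants $d_{hl}$, $1\le h<l\le m$, such that the measures $\nu_l=\sum_{h<l}d_{hl}\delta_{y_h}$ satisfy*

$$\prod_{l=1}^m(\mu-\nu_l)\{y_l\}=0\qquad\text{for all }\mu\in\mathcal Z\text{ and }y_1,\dots,y_m\in\mathbb X.\qquad\square$$

*Proof.* Fix $\mathbf w\in\mathcal W$. Consider the words $\sigma=(a_1,\dots,a_r)$ of distinct letters from $\{1,\dots,n\}$, including the empty word. Attach to each word a variable $y_\sigma$ and the measure

$$\nu_\sigma=\sum_{l=1}^r w_{a_l}\,\delta_{y_{(a_1,\dots,a_{l-1})}}.$$

Let $\mu=\sum_aw_a\delta_{x_a}$. Call $\sigma$ *correct* if $y_{(a_1,\dots,a_{l-1})}=x_{a_l}$ for all $l\le r$. The empty word is correct, so there is a correct word $\sigma$ of maximal length. For this word,

$$\mu-\nu_\sigma=\sum_{a\notin\sigma}w_a\delta_{x_a}.$$

If this measure had non-zero mass at $y_\sigma$, then $y_\sigma=x_a$ for some $a\notin\sigma$. Appending $a$ would give a longer correct word. Hence $(\mu-\nu_\sigma)\{y_\sigma\}=0$.

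Use separate variables for the different $\mathbf w$. There are $m$ pairs $(\mathbf w,\sigma)$ in total. Numbering them so that every word comes after its prefixes gives the result. ∎

*Proof of Theorem 3.1.* Put $f_0=\hat f$, and define recursively

$$f_l(\mu;y_1,\dots,y_l)=\int_0^1Df_{l-1}\big(\nu_l+\theta(\mu-\nu_l);y_l\big)\,d\theta,$$

where $y_1,\dots,y_{l-1}$ are parameters of $f_{l-1}$. Each $f_l$ is a smooth oracle component that depends smoothly on its parameters. Let $P_l=\prod_{h\le l}(\mu-\nu_h)\{y_h\}$, with $P_0=1$.

Apply Lemma 3.2 to $f_{l-1}$ at the node $\nu_l$, successively for $l=1,\dots,m$. This gives

$$\hat f(\mu)=\sum_{l=0}^{m-1}\ \sum_{\mathbf y\in\mathbb X^l}f_l(\nu_{l+1};\mathbf y)\,P_l\ +\sum_{\mathbf y\in\mathbb X^m}f_m(\mu;\mathbf y)\,P_m. \tag{3.1}$$

All sums are finite, since $P_l=0$ unless $y_1,\dots,y_l$ lie in the support of $\mu$. By Lemma 3.3, the last sum vanishes for $\mu\in\mathcal Z$.

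In the remaining terms, $f_l(\nu_{l+1};\mathbf y)$ is a smooth function of $(x,\mathbf y)$ that does not depend on $\mu$. Expand $P_l$ using

$$(\mu-\nu_j)\{y_j\}=\mu\{y_j\}-\sum_{h<j}d_{hj}\,\mathbf 1_{\{y_j=y_h\}}.$$

In each resulting term, every variable either carries a factor $\mu\{y_j\}$ or is set equal to an earlier variable. The term is therefore $\langle\phi,\mu^k\rangle$ with $k\le l$, where $\phi$ is a multiple of the restriction of a smooth function to a diagonal. ∎

**Remark 1.** The construction is explicit and linear in $\hat f$. It never differentiates with respect to a state. It also preserves symmetries of the state space, such as invariance under a common phase shift. □

Smooth dependence on real weights is essential.

**Example 3.2.** Take states in $\mathbb T=\mathbb R/2\pi\mathbb Z$ and weights in $\mathbb Z$. Then $\sin(\sum_aw_ax_a)$ is an oracle component. Suppose that it agreed with (2.2), with $C^1$ kernels, for $\mathbf w=(1,-1)$. Differentiate with respect to $x_1$ at $x_1=x_2$, where $\mu=0$. This gives $\phi_1'\equiv1$, which is impossible on the circle. □

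## 4. Reduction to the minimal order

### 4.1. The subset sum threshold

The in-degree is not enough, even for two inputs.

**Example 4.1.** Consider a cell with input weights $0<a<b$, whose inputs are each in one of two states $u,v$. The mass $s$ at $u$ takes the four values $0,a,b,a+b$, and a smooth law can respond to them in any way. A law of order $K$ responds with a polynomial of degree at most $K$ in $s$. Order three is therefore necessary. □

For positive weights, this kind of obstruction is the only one.

**Theorem 4.1.** *Let $\mathcal G$ be a finite network with real weights, and let $N$ be as in Definition 2.2.*

1. *Every smooth oracle component agrees on $\mathcal G$ with one of order at most $N-1$ that has $C^1$ kernels.*
2. *Suppose that $\mathcal G$ is regular, with positive weights and at least one edge. Then some smooth admissible function is not a pointwise limit of continuous admissible functions of order at most $N-2$.* □

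We need two lemmas.

**Lemma 4.2.** *For every $k\ge1$ there are constants $c_J$, indexed by the sets $J\subseteq\{1,\dots,k\}$ with $|J|<N$, such that*

$$\prod_{j=1}^kw_{S_j}=\sum_Jc_J\prod_{j\in J}w_{S_j} \tag{4.1}$$

*for all $\mathbf w\in\mathcal W$ and all chains $S_1\subseteq\dots\subseteq S_k\subseteq\{1,\dots,n\}$.* □

*Proof.* If the weights are positive, list $\Sigma$ as $s_1<\dots<s_N$, and let $r(S)$ be the position of $w_S$. Otherwise, list $\mathcal D$ by non-decreasing cardinality. Then let $s_l$ be the sum of its $l$th member, and let $r(S)$ be the position of $\{w_a:a\in S\}$. In both cases $w_S=s_{r(S)}$, and $S\subseteq S'$ implies $r(S)\le r(S')$.

For a chain of length $N$, the map $l\mapsto r(S_l)$ is a non-decreasing map of $\{1,\dots,N\}$ into itself. It has a fixed point, namely the largest $l$ with $r(S_l)\ge l$. Hence

$$\prod_{l=1}^N\big(w_{S_l}-s_l\big)=0. \tag{4.2}$$

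Any $N$ members of a chain form a chain. Thus (4.2) rewrites any product of at least $N$ of the factors $w_{S_j}$ as a fixed combination of its proper subproducts. Repeating this gives (4.1). ∎

**Lemma 4.3.** *For every $k\ge1$ there are $C^1$ functions $\Psi_l$ on $([0,1]^k)^l$, $0\le l<N$, with the following properties.*

1. *For every map $\xi=(\xi_1,\dots,\xi_k)\colon\mathbb X\to[0,1]^k$ and every $\mu\in\mathcal Z$,*

$$\mu(\xi_1)\cdots\mu(\xi_k)=\sum_{l<N}\big\langle\Psi_l\big(\xi(y_1),\dots,\xi(y_l)\big),\mu^l\big\rangle. \tag{4.3}$$

2. *$\Psi_l$ vanishes whenever there is a $j$ such that the $j$th coordinates of all its arguments are zero.* □

*Proof.* Consider first a single function $\eta\colon\mathbb X\to[0,k]$. Put $S(t)=\{a:\eta(x_a)>t\}$, so that $\mu(\eta)=\int_0^kw_{S(t)}\,dt$. On the simplex

$$\Delta=\{\mathbf t:k\ge t_1\ge\dots\ge t_k\ge0\},$$

the sets $S(t_1),\dots,S(t_k)$ form a chain. By Lemma 4.2,

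$$\frac{\mu(\eta)^k}{k!}=\int_\Delta\prod_{j=1}^kw_{S(t_j)}\,d\mathbf t=\sum_Jc_J\int_\Delta\prod_{j\in J}w_{S(t_j)}\,d\mathbf t.$$

For $\mathbf u\in[0,k]^J$, let $V_J(\mathbf u)$ be the volume of $\{\mathbf t\in\Delta:t_j<u_j\text{ for all }j\in J\}$. Expanding each $w_{S(t_j)}$ as a sum over the inputs gives

$$\frac{\mu(\eta)^k}{k!}=\sum_Jc_J\big\langle V_J\big(\eta(y_1),\dots,\eta(y_{|J|})\big),\mu^{|J|}\big\rangle. \tag{4.4}$$

We claim that $V_J$ is $C^1$. For $j\in J$, Fubini's theorem gives $V_J(\mathbf u)=\int_0^{u_j}A\,ds$, where $A$ is the $(k-1)$-dimensional volume of

$$\{\mathbf t\in\Delta:t_j=s,\ \ t_h<u_h\text{ for all }h\in J\setminus\{j\}\}.$$

Changing $s$ or some $u_h$ by $\delta$ changes this section, viewed in $[0,k]^{k-1}$, only within at most two slabs of width $|\delta|$. So $A$ is Lipschitz, and it does not depend on $u_j$. All partial derivatives of $V_J$ are therefore continuous on the closed cube.

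For $z\in\mathbb R^k$ and $I\subseteq\{1,\dots,k\}$, write $z^I$ for the sum of the coordinates indexed by $I$. The polarization formula says that $\sum_I(-1)^{k-|I|}(z^I)^k/k!$ is the product of the coordinates of $z$. Applying (4.4) to each $\eta=\xi^I$ gives (4.3), with

$$\Psi_l(z_1,\dots,z_l)=\sum_{|J|=l}c_J\sum_I(-1)^{k-|I|}\,V_J(z_1^I,\dots,z_l^I).$$

If the $j$th coordinates of $z_1,\dots,z_l$ vanish, then the terms for $I$ and $I\cup\{j\}$ cancel for every $I\not\ni j$. ∎

*Proof of Theorem 4.1.* We begin with item 1. By Theorem 3.1, it suffices to treat $\langle\phi(x;\cdot),\mu^k\rangle$ with $\phi$ smooth and $k\ge N$.

Take a locally finite cover of $\mathbb X$ by coordinate cubes $U_\alpha$, and a subordinate partition of unity $\chi_\alpha$ with compact supports. Then $\phi$ is the sum of the functions

$$\phi_{\boldsymbol\alpha}=\phi\cdot\chi_{\alpha_1}(y_1)\cdots\chi_{\alpha_k}(y_k).$$

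Expand $\phi_{\boldsymbol\alpha}$ in a real Fourier series in the coordinates of $y_1,\dots,y_k$. For each $j$, multiply by a smooth cutoff $\tilde\chi_j(y_j)\in[0,1]$ that has compact support in $U_{\alpha_j}$ and equals one on the support of $\chi_{\alpha_j}$. For each trigonometric factor $\tau(y_j)$, write $\tilde\chi_j\tau=2\cdot\tilde\chi_j\frac{1+\tau}{2}-\tilde\chi_j$. We obtain

$$\phi_{\boldsymbol\alpha}(x;\mathbf y)=\sum_qb_q(x)\,\xi_{q1}(y_1)\cdots\xi_{qk}(y_k),$$

where each $\xi_{qj}\colon\mathbb X\to[0,1]$ is smooth and supported in $U_{\alpha_j}$. The Fourier coefficients and their $x$-derivatives decay faster than any power of the frequency. Hence, for every compact $B\subseteq\mathbb X_i$,

$$\sum_q\|b_q\|_{C^1(B)}\big(1+\|\xi_q\|_{C^1}\big)<\infty.$$

It follows that the kernels

$$\phi_{\boldsymbol\alpha,l}(x;y_1,\dots,y_l)=\sum_qb_q(x)\,\Psi_l\big(\xi_q(y_1),\dots,\xi_q(y_l)\big)$$

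are $C^1$. By (4.3), we have $\langle\phi_{\boldsymbol\alpha},\mu^k\rangle=\sum_{l<N}\langle\phi_{\boldsymbol\alpha,l},\mu^l\rangle$ on $\mathcal Z$.

By item 2 of Lemma 4.3, $\phi_{\boldsymbol\alpha,l}$ vanishes unless each $U_{\alpha_j}$ contains one of $y_1,\dots,y_l$. The sums $\sum_{\boldsymbol\alpha}\phi_{\boldsymbol\alpha,l}$ are therefore locally finite, and they are the required $C^1$ kernels.

We now prove item 2. Choose two states $u\ne v$ and a smooth $\xi$ with $\xi(u)=1$ and $\xi(v)=0$. For each $s\in\Sigma$, the measure $s\delta_u+(\rho-s)\delta_v$ belongs to $\mathcal Z$. On these measures, $\mu(\xi)^{N-1}=s^{N-1}$.

For fixed $x$, a component of order at most $N-2$ restricts to a polynomial in $s$ of degree at most $N-2$. Such polynomials form a closed subspace of $\mathbb R^\Sigma$. This subspace does not contain $s^{N-1}$, because $|\Sigma|=N$. ∎

**Example 4.2.** For regular networks with positive weights, Theorem 4.1 gives the following exact values.

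| Input weights | Minimal order |
|---|---|
| $n$ equal weights at every cell | $n$ |
| $1,2,\dots,n$ at every cell | $n(n+1)/2$ |
| The same $n$ generic weights at every cell | $2^n-1$ |
| $C$ cells, each with its own $n$ generic weights of sum one | $C(2^n-2)+1$ |

These values do not depend on the dimension or the topology of the state space. □

### 4.2. Smooth kernels

For approximation, smooth kernels require no extra order in $C^1$, and at most a constant factor more in $C^r$.

**Corollary 4.4.** *Every smooth admissible function is a limit of smooth admissible functions*

1. *of order at most $N-1$, in $C^1$ on compact sets;*
2. *of order at most $(r+1)N-1$, in $C^r$ on compact sets, for any given $r$.*

*In particular, if the state spaces are compact, every $C^1$-structurally stable smooth admissible vector field is topologically equivalent to a smooth one of order at most $N-1$.* □

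*Proof.* For item 1, approximate the kernels of Theorem 4.1 in $C^1$ by smooth ones. The last statement follows from item 1.

For item 2, take $k=N$ and a smooth $\xi$ in (4.3). Extend each $\Psi_l$ to a Lipschitz function on the whole space, and mollify it at scale $\epsilon$. The difference of the two sides becomes a smooth function of $\mathbf x$. Its derivatives of order $j\ge0$ are $O(\epsilon^{1-j})$ on compact sets.

A product of $r+1$ such differences, formed with possibly different maps $\xi$, therefore tends to zero in $C^r$. It equals a product of $(r+1)N$ sums $\mu(\xi_j)$ plus smooth terms of lower order. Multiplying by further sums, we see that every product of $k\ge(r+1)N$ sums is a $C^r$ limit of smooth components of order below $k$.

Product kernels span a $C^r$-dense subspace of the smooth kernels. Downward induction on the order, starting from Theorem 3.1, completes the proof. ∎

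Exact representation with smooth kernels reduces to linear algebra. Put $p_r=\sum_aw_at_a^r\in\mathbb R[t_1,\dots,t_n]$. For a partition $\lambda$, put $p_\lambda=p_{\lambda_1}p_{\lambda_2}\cdots$.

**Proposition 4.5.** *Let $\mathcal G$ be regular. Every smooth oracle component agrees on $\mathcal G$ with one of order at most $K$ with smooth kernels if and only if there are constants $c_\lambda$ such that*

$$p_1^{K+1}=\sum_\lambda c_\lambda p_\lambda\qquad\text{for all }\mathbf w\in\mathcal W, \tag{4.5}$$

*where $\lambda$ runs over the partitions of $K+1$ with at most $K$ parts.* □

*Proof.* Assume (4.5), and let $k>K$. Multiply (4.5) by $p_1^{k-K-1}$ and polarize. On $\mathcal Z$, this writes $\mu(\xi_1)\cdots\mu(\xi_k)$ as a fixed combination of products $\prod_B\mu(\prod_{j\in B}\xi_j)$, taken over partitions of $\{1,\dots,k\}$ into fewer than $k$ blocks $B$.

On the finite support of $\mu^k$, every kernel is a sum of product kernels. So $\langle\phi,\mu^k\rangle$ is the same combination of lower-order terms, whose kernels are restrictions of $\phi$ to diagonals. Theorem 3.1 and downward induction give the representation.

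Conversely, choose a smooth curve $c$ in $\mathbb X$ and a smooth $\xi$ with $\xi(c(t))=t$ near zero. Represent $\mu(\xi)^{K+1}$ in the form (2.2), fix $x$, and put $x_a=c(t_a)$. The Taylor terms of degree $K+1$ of $\langle\phi_k,\mu^k\rangle$ form a combination of products $p_{r_1}\cdots p_{r_k}$ with $r_j\ge0$. Its coefficients do not depend on $\mathbf w$. Since $p_0=\rho$, this gives (4.5). ∎

**Remark 2.** For $\mathbf w=(1,3,4)$ we have $N=7$. The Hilbert series in [5, Proposition 5.10] shows that the fifteen products $p_\lambda$ of degree seven are linearly independent. So $C^1$ cannot be replaced by $C^\infty$ in Theorem 4.1.

For one weight vector whose distinct entries have multiplicities $m_1,m_2,\dots$, Berele and Catoiu [3] conjecture that (4.5) holds with $K+1=\prod_j(m_j+1)$. This number is $|\mathcal D|$. Theorem 4.1 proves the corresponding statement for $C^1$ kernels. We do not prove the polynomial conjecture. □

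## 5. Coupling order and topological equivalence

A law of high order might still produce only phase portraits that a law of low order also produces. We now show that this need not be so.

Consider the **star** with identical cells $0,1,\dots,n$, where $n\ge2$, and states in $\mathbb T$. Cell $0$ receives an edge of weight $w_a$ from each cell $a\ge1$, and there are no other edges. The admissible vector fields on $\mathbb T^{n+1}$ are

$$\dot x_0=\hat f\Big(x_0;\sum_aw_a\delta_{x_a}\Big),\qquad \dot x_a=g(x_a):=\hat f(x_a;0). \tag{5.1}$$

Assume that the $2^n$ sums $w_S$ are distinct, as holds for almost all weights. Then $N=2^n$, and $\rho:=\sum_aw_a\neq0$. A **topological equivalence** is a homeomorphism of $\mathbb T^{n+1}$ that maps oriented orbits to oriented orbits.

**Theorem 5.1.** *On this network, the following hold.*

1. *Every $C^1$-structurally stable smooth admissible vector field is topologically equivalent to a smooth admissible one of order at most $2^n-1$.*
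2. *Some smooth admissible Morse–Smale vector field is not topologically equivalent to any $C^1$ admissible vector field of order at most $2^n-2$.* □

Morse–Smale fields are structurally stable [11], so the two bounds match.

The idea is to record a sign in the direction of rotation of each attracting periodic orbit. Many sign changes then force a high polynomial degree, as in the parity argument of Minsky and Papert [9]. The signs must be chosen so that no homeomorphism can rearrange them into an easier pattern.

For $L\ge3$, let $\Gamma$ be the graph on $\mathbb Z_L^n$ in which two vertices are adjacent when they differ by $\pm1$ in exactly one coordinate. Let $\mathbf 1$ be the vector of ones and $\mathbf 1_S$ the indicator vector of $S$. Let $\operatorname{rk}S$ be the position of $w_S$ in the increasing list of subset sums.

**Lemma 5.2.** *For all large even $L$ there is a map $\varepsilon\colon\mathbb Z_L^n\to\{\pm1\}$ with the following property. For each automorphism $\gamma$ of $\Gamma$, there is a $q\in\mathbb Z_L$ such that*

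$$\varepsilon\big(\gamma(q\mathbf 1+\mathbf 1_S)\big)=(-1)^{\operatorname{rk}S}\qquad\text{for all }S.\qquad\square \tag{5.2}$$

*Proof.* We first bound the number of automorphisms. Suppose that one of them fixes a vertex $v$ and all its neighbors, and let $v+e$ be a neighbor. For a unit step $e'$ in another coordinate, $v+e+e'$ is the only common neighbor of $v+e$ and $v+e'$ besides $v$. So it is fixed, and then so is the remaining neighbor $v+2e$ of $v+e$. By connectedness, the automorphism is the identity. Hence $\Gamma$ has at most $L^n(2n)!$ automorphisms.

Now choose the signs independently and uniformly at random. For fixed $\gamma$, the events (5.2) for $q=0,2,\dots,L-2$ involve disjoint sets of vertices. Each has probability $2^{-2^n}$. The probability that the property fails is therefore at most

$$L^n(2n)!\,\big(1-2^{-2^n}\big)^{L/2},$$

which is less than one for large $L$. ∎

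Call a $C^1$ field (5.1) **$L$-simple** if it has no equilibria and $g$ has exactly $2L$ zeros, which are alternately sinks and sources. The zeros need not be hyperbolic.

Let $E$ be the set of zeros of $g$ for such a field. Its periodic orbits are the circles $\mathbb T\times\{\mathbf e\}$ with $\mathbf e\in E^n$, and every limit set is one of them. Number the sinks cyclically as $u_q$, $q\in\mathbb Z_L$. The attracting orbits are those over the points $(u_{v_1},\dots,u_{v_n})$, so they are indexed by $v\in\mathbb Z_L^n$. The **sign pattern** of the field assigns to $v$ the sign of $\dot x_0$ on the corresponding orbit.

**Lemma 5.3.** *Let $F$ be $L$-simple with sign pattern $\varepsilon$. Let $\tilde F$ be a $C^1$ field of the form (5.1) that is topologically equivalent to $F$. Then $\tilde F$ is $L$-simple, and its sign pattern is $\pm\varepsilon\circ\gamma$ for some automorphism $\gamma$ of $\Gamma$.* □

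*Proof.* The field $\tilde F$ has no equilibria and finitely many $\omega$-limit sets. It has $(2L)^n$ periodic orbits, of which $L^n$ are attracting.

Suppose that its input dynamics $\tilde g$ had no zero. Then every orbit of the input flow on $\mathbb T^n$ would be closed. Since $n\ge2$, their preimages would be infinitely many disjoint compact invariant sets. Each contains an $\omega$-limit set, which is a contradiction.

So $\tilde g$ has a non-empty set of zeros $\tilde E$, and the periodic orbits of $\tilde F$ are exactly the circles over $\tilde E^n$. Hence $|\tilde E|=2L$. A circle is attracting exactly when all its input coordinates are sinks, so there are $L$ sinks. Together they attract all $2L$ arcs between consecutive zeros. The other zeros are therefore sources, and $\tilde F$ is $L$-simple.

For any $L$-simple field, consider a periodic orbit with $j$ source coordinates. The trajectories that have it as $\alpha$-limit set reach exactly $2^j$ attracting orbits. Two attracting orbits are adjacent in $\Gamma$ exactly when they are the only two reached from some periodic orbit. This description is topological. So the equivalence $H$ from $\tilde F$ to $F$ induces an automorphism $\gamma$ of $\Gamma$.

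Finally, let $\tau\in H_1(\mathbb T^{n+1};\mathbb Z)$ be the class of the $x_0$-circle. An oriented attracting orbit has class equal to its sign times $\tau$. If $\tilde\varepsilon$ is the sign pattern of $\tilde F$, then $\tilde\varepsilon(v)\,H_*\tau=\varepsilon(\gamma v)\,\tau$ for every $v$. The ratio of the two signs is thus independent of $v$. ∎

*Proof of Theorem 5.1.* Item 1 follows from Corollary 4.4.

For item 2, take $L$ and $\varepsilon$ from Lemma 5.2. Put $g(x)=-\sin Lx$, with zero set $E$. The measures $\mu_{\mathbf e}=\sum_aw_a\delta_{e_a}$, $\mathbf e\in E^n$, are distinct because the subset sums are distinct. So there is a smooth function $\eta$ on $\mathbb T$ for which the numbers $\mu_{\mathbf e}(\eta)$ are distinct.

Choose a smooth $h\colon\mathbb R\to\mathbb R$ with $h(\mu_{\mathbf e}(\eta))=\varepsilon(v)$ when $\mathbf e=(u_{v_1},\dots,u_{v_n})$, and with $h(\mu_{\mathbf e}(\eta))=1$ for all other $\mathbf e\in E^n$. The smooth oracle component

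$$\hat f(x;\mu)=\Big(1-\frac{\mu(1)}\rho\Big)g(x)+\frac{\mu(1)}\rho\,h\big(\mu(\eta)\big)$$

gives the field

$$F:\qquad \dot x_0=h\Big(\sum_aw_a\eta(x_a)\Big),\qquad\dot x_a=-\sin Lx_a.$$

This field is $L$-simple with sign pattern $\varepsilon$. Its non-wandering set consists of the circles over $E^n$, whose transverse Floquet exponents are $\pm L$. Their stable and unstable manifolds are products of $\mathbb T$ with those of $g$, so they intersect transversally. Hence $F$ is Morse–Smale.

Let $\tilde F$ be equivalent to $F$ and given by a $C^1$ oracle component $\tilde f$ of order at most $K$. Take $\gamma$ from Lemma 5.3, and then $q$ from Lemma 5.2. Let $\tilde u_q,\tilde u_{q+1}$ be the corresponding sinks of $\tilde g$. By (2.2),

$$Q(s)=\tilde f\big(0;\ s\,\delta_{\tilde u_{q+1}}+(\rho-s)\,\delta_{\tilde u_q}\big)$$

is a polynomial of degree at most $K$. The sign of $Q(w_S)$ is that of the attracting orbit of $\tilde F$ with index $q\mathbf 1+\mathbf 1_S$. By (5.2), this is $(-1)^{\operatorname{rk}S}$ up to one global sign. So $Q$ changes sign at least $2^n-1$ times, and $K\ge2^n-1$. ∎

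## 6. Representation by finitely many weighted sums

The examples of infinite order in [15] apply a nonlinear function to a weighted sum of the inputs. Theorem 3.1 lets us decide when finitely many such sums produce everything. It is known that finitely many sums can separate the measures with a bounded number of atoms [1]. The issue here is whether the outer function can be smooth.

**Theorem 6.1.** *Suppose that there is one cell type, with $\mathbb X=\mathbb R^d$. The following are equivalent.*

1. *$w_S\ne0$ for every $\mathbf w\in\mathcal W$ and every non-empty $S$.*
2. *There is a polynomial map $\Phi\colon\mathbb R^d\to\mathbb R^M$ such that every smooth oracle component agrees on $\mathcal G$ with $G(x,\mu(\Phi))$ for some smooth function $G$.* □

We use the composite function theorem of Bierstone and Milman [4], which extends that of Tougeron [17]. If $\Pi$ is a proper real analytic map from a real analytic manifold $Y$ to $\mathbb R^p$, with semialgebraic image, then $\Pi^*C^\infty(\mathbb R^p)$ is closed in $C^\infty(Y)$. The finite generation argument below follows [5, Proposition 2.6].

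*Proof.* Assume item 1. Let $R$ be the product, over $\mathbf w\in\mathcal W$, of the polynomial rings in $\mathbf x\in\mathbb R^{dn(\mathbf w)}$. Let $\Lambda\subseteq R$ be the algebra generated by the sums $\mu(\xi)$ with $\xi$ a monomial. Let $\Lambda_0$ be generated by those for which $\xi$ is the $r$th power of one coordinate, with $1\le r\le\max n(\mathbf w)$.

For each $\mathbf w$, the generators of $\Lambda_0$ have no common complex zero except the origin. To see this, fix a coordinate and group the inputs by their non-zero values in it. The Vandermonde determinant shows that each group has total weight zero, so by item 1 there is no such group.

These generators are homogeneous, so $R$ is a finite $\Lambda_0$-module. Hence $\Lambda$ is one too, and it is generated as an algebra by finitely many of the sums $\mu(\xi)$. Let $\Phi$ list the corresponding monomials, including those used for $\Lambda_0$.

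The polynomial map $\Pi(x,\mathbf x)=(x,\mu(\Phi))$ is proper on the disjoint union of the spaces $\mathbb R^d\times\mathbb R^{dn(\mathbf w)}$. So $\Pi^*C^\infty$ is closed. (Multiplying the pieces by tori makes their dimensions equal, without affecting properness or the conclusion.) This space contains every function (2.2) with polynomial kernels. By $C^\infty$ approximation, it contains every one with smooth kernels. Theorem 3.1 now gives item 2.

Conversely, assume item 2, and suppose that $w_S=0$ with $a\in S$. Consider the additive law $\sum_bw_b\exp(x^{(1)}x_b^{(1)})$, where the superscript denotes the first coordinate. Place the inputs in $S$ at a point $y$ and the others at the origin. The resulting measure $\mu_0$ does not depend on $y$. Differentiating with respect to $x_a^{(1)}$ and dividing by $w_a$ gives

$$x^{(1)}\exp\big(x^{(1)}y^{(1)}\big)=D_2G\big(x,\mu_0(\Phi)\big)\,\partial_1\Phi(y).$$

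As $x$ varies, the left side spans an infinite-dimensional space of functions of $y$. The right side stays in a space of dimension at most $M$, which is a contradiction. ∎

## 7. Conclusion

On a finite network with real weights, finite coupling order is no restriction on smooth models. For regular networks with positive weights, the order required with $C^1$ basis components is the number of distinct subset sums minus one. On generic stars of phase oscillators, the same number is required even up to topological equivalence. The optimal order for exact $C^\infty$ basis components on a regular network is decided by the identity (4.5). A closed formula for it remains open.
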